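\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Xset}{\mathsf{X}}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\proba}{\mathbb{P}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Wst}{\overline{W}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\eps}{\epsilon}
\newcommand{\pic}{\pi_{\circ}}

\begin{document}
\title{A sharp exponential lower bound for\\ Adaptive Incremental Mixture\\ Markov chain Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive Incremental Mixture Markov chain Monte Carlo (AIMM) adds a Gaussian component to an independence proposal wherever a proposed point has a large importance weight. We show that in high dimension this step can cancel the Metropolis correction, and we determine for how long. We take a uniform prior on a convex body of unit volume in $\rset^d$, and a likelihood that stays within polynomial factors of its mean and is informative enough to start the adaptation. The defensive weight is at least inverse polynomial and the initial phase is polynomially long. Let $H$ be the ratio of the peak of the Gaussian with the prior covariance to the prior density, and suppose that $H=e^{(h+o(1))d}$ with $0<h<1/2$. For the cube, $H=(1.38\ldots)^d$. If the last $M$ components are retained, the total variation error at an iteration $n$ well past the initial phase is $e^{o(d)}\min\{1,H/\min(n,M)\}$, up to an additive $e^{-d^2}$. Yet every kernel that the process uses mixes in polynomial time. Below the threshold, under a mild regularity condition, we identify the distribution that is actually sampled. It can be the prior. In particular the moving window version, f-AIMM, need not be ergodic even on a cube. We also give examples, with uniform and Gaussian priors, in which convergence takes exponential time under every covariance rule that keeps the components no wider than the prior.\\
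\textbf{keywords}: Adaptive MCMC, Asymptotic bias, Independence Sampler, Isotropic constant, Lower bound.
\end{abstract}

\section{Introduction}
We study the time that an adaptive independence sampler needs to reach a high-dimensional target $\pi$. Without adaptation the answer is classical: if the proposal density is at least $\delta\pi$, the total variation error after $n$ steps is at most $(1-\delta)^n$ (Liu, 1996; Mengersen and Tweedie, 1996). Adaptive samplers usually keep a defensive component in the proposal, so that each of their kernels satisfies a bound of this kind. One might then expect an unsuccessful adaptation to cost no more than the proposals it wastes.

Maire, Friel, Mira and Raftery (2016) introduced Adaptive Incremental Mixture MCMC (AIMM). Whenever the importance weight of a proposed point exceeds a threshold, AIMM adds to its proposal a Gaussian centred at that point. They give two theoretical results. The first is diminishing adaptation for a version with geometrically damped mixture weights. The second is ergodicity for a version that has bounded jumps, adapts on a compact set and stops after a fixed number of increments. Neither comes with a rate. Their high-dimensional experiments use a faster version, f-AIMM, which keeps only the most recent components. In their Section 6 they state that this version too preserves the target when jumps are bounded and adaptation is confined to a compact set.

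It is well known that perpetual adaptation can alter the limit of a sampler (Gelfand and Sahu, 1994; Roberts and Rosenthal, 2007). A moving window does so for random walk proposals (Haario et al., 1999, 2001). For independence samplers, Holden et al.\ (2009) showed that the problem disappears if the proposal is built from every evaluated point \emph{except the current state}. Quantitative lower bounds are scarcer. Atchad\'e and Wang (2015) gave a two-state example in which an adaptive resampling scheme has error of order $1/n$. Schmidler and Woodard (2011) and Brown and Rosenthal (2024) obtained lower bounds by showing that the process is slow to reach a mode or a tail. {\L}atuszy\'nski and Rosenthal (2014) treated samplers that violate containment. None of these obstructions is present when all kernels dominate the same multiple of $\pi$. We are not aware of an earlier dimension-dependent lower bound, or of a counterexample to ergodicity, for either version of AIMM.

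In this paper we determine the error of AIMM and f-AIMM, up to subexponential factors, for a class of posteriors whose prior is uniform on a convex set $\Xset\subset\rset^d$. Write $\pic=3.14\ldots$, let $\Sigma_0$ be the prior covariance, and put
\begin{equation}\label{eq:H}
H=|\Xset|\big/\sqrt{\det(2\pic\Sigma_0)}\,.
\end{equation}
Our assumptions, \textbf{C}1--\textbf{C}3 below, are polynomial bounds on the likelihood and the tuning parameters, a polynomially long initial phase, and $d^{-1}\log H\to h\in(0,1/2)$. Under them, the error after $n$ iterations with a window of $M\le\infty$ components is
$$
e^{o(d)}\min\Big\{1,\frac{H}{n\wedge M}\Big\}
$$
up to an additive $e^{-d^2}$, once $n$ is three times the length of the initial phase. So both the run and the window must be exponentially long. If either is shorter than $H$ by an exponential factor, and a further regularity condition holds, the process samples an explicit wrong distribution. This disproves the statement about f-AIMM. It also shows that the ergodicity theorem of Maire et al.\ admits no subexponential convergence time that is uniform in the number of increments.

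The cause is that a point which triggers an increment is normally also accepted. The new Gaussian then peaks at the current state, where its density is about $H$ times that of the prior. The weight of that state collapses, and the chain leaves at the next opportunity instead of staying for the long time that the Metropolis rule requires. Two things make the proof harder than this description. The covariances are estimated from the biased chain itself, and must be controlled at all times. Also, when $n\wedge M>H$ the bias is small, and we must show that the other effects of adaptation cannot cancel it.

Section \ref{sec:ex} gives an example. Section \ref{sec:aimm} defines the process, and Section \ref{sec:conv} states the results. Section \ref{sec:more} contains further examples, and Section \ref{sec:disc} discusses a remedy and the limits of the analysis. The proofs are in the appendices.

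\section{Introductory example}\label{sec:ex}
\begin{example}\label{ex1}
Let the prior $Q_0$ be uniform on $\Xset=(-1/2,1/2)^d$, and observe the first coordinate with Cauchy noise of scale $d^{-2}$. If the observation is $0$, the posterior is
$$\pi(x)\propto(1+d^4x_1^2)^{-1},\qquad x\in\Xset .$$
\end{example}
We use the prior as defensive distribution, and the default values $\Wst=d$, $\gamma=\tau=0.5$, $\kappa=0.1$ of Maire et al. These parameters are defined in Section \ref{sec:aimm}. We lengthen the initial phase without adaptation to $N_0=d^{56}$ iterations, an exponent that we have not tried to reduce. As $d\to\infty$, the following statements hold for every starting point.
\begin{itemize}
\item Without adaptation, the distance to $\pi$ is at most $e^{-n/d^2}$. So the chain has already converged when adaptation begins.
\item With f-AIMM and a window of $d^4$ components, the law of $X_n$ is exponentially close to the \emph{prior} for all $n\ge3N_0$. Its distance to $\pi$ tends to $1$.
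\item With AIMM and a floor of $0.1$ on the defensive weight, the distance to $\pi$ tends to $1$ uniformly over $3N_0\le n\le1.38^d$. It tends to $0$ uniformly over $n\ge1.39^d$.
\end{itemize}
They are verified in Section \ref{sec:ctd}.

\section{Adaptive Incremental Mixture MCMC}\label{sec:aimm}
Let $Q_0$ be a probability density that is positive on an open set $\Xset\subset\rset^d$ and zero outside it. Let $\pi=wQ_0$, so that $w$ is the likelihood, normalized to have prior mean one. We use one symbol for a distribution and its density.

\subsection{Transition kernel}
Fix a window size $M\in\{1,2,\ldots,\infty\}$. The case $M=\infty$ is AIMM and the case $M<\infty$ is f-AIMM. By time $n$ the process has created $M_n$ components $\phi_\ell=\mathcal N(\mu_\ell,\Sigma_\ell)$, with $M_0=0$. It retains the last $m_n=M_n\wedge M$ of them. The proposal is
\begin{equation}\label{eq:Q}
Q_n=\omega_nQ_0+(1-\omega_n)G_n,\qquad
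G_n=\sum_{\ell\text{ retained}}p_{n,\ell}\,\phi_\ell,\qquad
\omega_n=\lambda\vee\frac1{1+\kappa m_n}.
\end{equation}
The weights $p_{n,\ell}$ sum to one and are proportional to $\pi(\mu_\ell)^\gamma$. Here $\gamma\in[0,1]$, $\kappa>0$ and $\lambda\in[0,1/2]$. Maire et al.\ use no floor ($\lambda=0$) in their simulations and a positive floor in their Proposition 1.

Let $W_n=\pi/Q_n$, with $W_n=0$ outside $\Xset$. Step $n$ draws $\tX_{n+1}\sim Q_n$. It sets $X_{n+1}=\tX_{n+1}$ with probability $1\wedge W_n(\tX_{n+1})/W_n(X_n)$, and $X_{n+1}=X_n$ otherwise. We denote this kernel by $K_n$. The initial state $X_0\in\Xset$ is arbitrary.

\subsection{Increment design}
If $n>N_0$ and $W_n(\tX_{n+1})>\Wst$, step $n$ also creates a component with mean $\tX_{n+1}$. In the \emph{neighborhood rule} of Maire et al., its covariance is the empirical covariance of those $X_i$, $1\le i\le n$, for which
\begin{equation}\label{eq:neigh}
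\big|\Sigma_0^{-1/2}(X_i-\tX_{n+1})\big|\le\tau\rho_n\pi(\tX_{n+1}).
\end{equation}
Here $\Sigma_0$ is the covariance of $Q_0$, $\tau>0$, and $\rho_n$ is the number of acceptances so far. Repeated states are counted with their multiplicity. If the resulting matrix is singular or undefined, any positive definite substitute may be used. We hold $\Wst$ fixed, and so omit the warm-up of the threshold that Maire et al.\ use in f-AIMM to get the increments started.

\section{Convergence of AIMM}\label{sec:conv}
\subsection{Notation and assumptions}
We write $\Law(X_n)$ for the law of $X_n$ and $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. All results concern a sequence of problems indexed by $d\to\infty$. The constants $\kappa>0$ and $b\ge1$ are fixed, and the other parameters may depend on $d$. Put
$$
L=d^b,\qquad\omega=\lambda\vee\frac1{1+\kappa M},\qquad c=\omega\Wst,\qquad n_*=3\max(N_0,d^{9b+20}).
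$$
We use the following assumptions.
\begin{itemize}
\item[\textbf{C}1.] $1/L\le w\le L$ on $\Xset$, $\omega\ge1/L$, $\Wst\ge1$ and $Q_0(w>2\Wst)\ge1/L$.
\item[\textbf{C}2.] $\Xset$ is bounded and convex, $Q_0$ is uniform on $\Xset$, and the number $H$ of \eqref{eq:H} satisfies $d^{-1}\log H\to h\in(0,1/2)$.
\item[\textbf{C}3.] The covariances follow the neighborhood rule, with $\tau\ge|\Xset|/L$ and $N_0\ge d^{9b+20}$.
\item[\textbf{C}4.] $Q_0\{c<w\le c(1+t)\}\le Lt$ for all $t>0$.
\end{itemize}
The last part of \textbf{C}1 ensures that increments occur. The condition $\omega\ge1/L$ allows $\lambda=0$ when $M$ is polynomial, and requires a floor otherwise. Assumption \textbf{C}4 prevents the likelihood from accumulating just above the effective threshold $c$.

\subsection{Main results}
\subsubsection{The rate of convergence}
\begin{proposition}\label{prop1}
Assume \textbf{C}1--\textbf{C}3 and let $\eps>0$. For all large $d$ and all $n\ge n_*$,
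$$
e^{-\eps d}\Big(1\wedge\frac H{n\wedge M}\Big)-e^{-d^2}
\le\|\Law(X_n)-\pi\|\le
e^{\eps d}\Big(1\wedge\frac H{n\wedge M}\Big)+e^{-d^2}.
$$
\end{proposition}
The proof is in Appendix \ref{appB}.

\begin{remark}
The bounds are uniform in $n$. Under these assumptions, and for large $d$, f-AIMM therefore fails to be ergodic for every window $M\le e^{d^2}$. In contrast, every kernel satisfies $K_n(x,\cdot)\ge L^{-2}\pi$. Freezing the proposal at any time would give convergence in $O(L^2)$ further steps.
\end{remark}

\subsubsection{The distribution sampled below the threshold}
Let $\Lambda(t)=\int(t\wedge w)\,\rmd Q_0$, and define a measure $\nu$ by
\begin{equation}\label{eq:nu}
\frac{\rmd\nu}{\rmd Q_0}=
\begin{cases}1&\text{if }w>c,\\ w\,\xi(w)&\text{if }w\le c,\end{cases}
\qquad
\xi(t)=\frac1{\Lambda(c)}+Q_0(w>c)\int_t^c\frac{\rmd u}{\Lambda(u)^2}.
\end{equation}
Lemma \ref{lem:nu} shows that $\nu$ is a probability measure.

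\begin{proposition}\label{prop2}
Assume \textbf{C}1--\textbf{C}4 and let $\eps>0$. There is $\zeta>0$ such that, for all large $d$,
$$
\|\Law(X_n)-\nu\|\le e^{-\zeta d}\qquad\text{whenever }n\ge n_*\text{ and }n\wedge M\le e^{(h-\eps)d}.
$$
\end{proposition}
The proof is in Appendix \ref{appC}. Wherever the likelihood exceeds $c$, the sampled density is that of the prior. Since $c\le\Wst$, it follows that
\begin{equation}\label{eq:gap}
\|\nu-\pi\|\ge\pi(w>\Wst)-Q_0(w>\Wst).
\end{equation}
Combining \eqref{eq:gap} with the two propositions gives the convergence time.

\begin{corollary}\label{cor}
Assume \textbf{C}1--\textbf{C}4, $M=\infty$ and $N_0=e^{o(d)}$. Suppose that the right side of \eqref{eq:gap} is at least $2\eps_0$, for a fixed $\eps_0>0$. Then the last $n$ for which $\|\Law(X_n)-\pi\|>\eps_0$ is $e^{(h+o(1))d}$.
\end{corollary}

\begin{remark}
Under \textbf{C}2 the jumps are bounded and the process stays in a compact subset of $\rset^d$. A process that stops adapting after $M'$ increments, as in Proposition 2 of Maire et al., agrees with AIMM up to time $M'$. By Corollary \ref{cor}, any bound on its convergence time that holds for all $M'$ is at least $e^{(h-o(1))d}$.
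\end{remark}

\subsubsection{Other covariance rules}
Under \textbf{C}1--\textbf{C}3 the neighborhood \eqref{eq:neigh} contains the whole past with high probability, and almost all Gaussian proposals fall outside $\Xset$. The next result shows that neither fact is the source of the bias. A \emph{covariance rule} is any measurable choice of a positive definite matrix from the past and the new mean.

\begin{proposition}\label{prop3}
Assume \textbf{C}1 and \textbf{C}4, with any $N_0$ and any covariance rule. Suppose that one of the following holds.
\begin{itemize}
\item[(i)] $Q_0$ is uniform on $(-1/2,1/2)^d$, every component has $\det\Sigma_\ell\le\sigma^{2d}\det\Sigma_0$, and $n\wedge M\le e^{-\eps d}\sigma^{-d}(6/\pic)^{d/2}$, for fixed $\sigma\in(0,1]$ and $\eps>0$.
\item[(ii)] $Q_0=\mathcal N(0,I_d)$, every component has $\Sigma_\ell\preceq I_d$, and $n\le e^{d/20}$.
\end{itemize}
Then there is $\zeta>0$ such that, for all large $d$ and all such $n\ge n_*$,
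$$\|\Law(X_n)-\pi\|\ge\pi(w>c)-Q_0(w>c)-e^{-\zeta d}.$$
\end{proposition}
The proof is in Appendix \ref{appD}. In case (i), narrower components extend the range of the lower bound.

\section{Examples}\label{sec:more}
\subsection{Example \ref{ex1} (ctd.)}\label{sec:ctd}
Here $\Sigma_0=I_d/12$, so $H=(6/\pic)^{d/2}=(1.3819\ldots)^d$ and $h=0.3235\ldots$. Also
$$w(x)=\frac{d^2}{2\arctan(d^2/2)\,(1+d^4x_1^2)}.$$
Thus $d^{-2}\le w\le d^2$ for large $d$. The sets $\{w>d\}$ and $\{w>2d\}$ have prior probability of order $d^{-3/2}$ and posterior probability tending to one. Hence \textbf{C}1--\textbf{C}3 hold with $b=4$ for both adaptive samplers. On $\{w\le2d\}$ we have $|x_1|\ge d^{-2}$, so $|\partial_1\log w|\ge1/|x_1|\ge2$. This gives \textbf{C}4 for every $c\le d$, the case $t>1$ being trivial.

For $M=d^4$ and $\lambda=0$ we have $c\le10d^{-3}<\inf w$, and so $\nu=Q_0$. The claims of Section \ref{sec:ex} now follow from Propositions \ref{prop1} and \ref{prop2} and from \eqref{eq:gap}.

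\subsection{Kernels that mix in bounded time}
\begin{example}
Let $w=3$ on a half-space of prior probability $1/4$, and $w=1/3$ elsewhere. Take $\Wst=1$, $\lambda=1/2$, $M=\infty$ and $N_0=d^{29}$.
\end{example}
Every kernel satisfies $K_n(x,\cdot)\ge\pi/6$, whatever the dimension. On the unit cube $\nu=Q_0$, so with the neighborhood rule and $\tau=1/2$ the error is $1/2+o(1)$ for $n_*\le n\le1.38^d$. By Proposition \ref{prop3} it is at least $1/2-o(1)$ on that range for every rule with $\det\Sigma_\ell\le\det\Sigma_0$. With a standard Gaussian prior it is at least $1/2-o(1)$ for $n_*\le n\le e^{d/20}$, for every rule with $\Sigma_\ell\preceq I_d$.

\subsection{Other convex bodies}
If $L_\Xset=(\det\Sigma_0)^{1/(2d)}|\Xset|^{-1/d}$ is the isotropic constant of $\Xset$, then $H=(2\pic L_\Xset^2)^{-d/2}$. The Gaussian maximizes entropy for a given covariance, so $H\le e^{d/2}$ always. For a simplex, $h=1-\frac12\log(2\pic)=0.081\ldots$. For a product of $k$-dimensional Euclidean balls with $k$ fixed,
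$$h=\frac1k\log\frac{(k/2+1)^{k/2}}{\Gamma(k/2+1)}\in(0,1/2),$$
and this tends to $1/2$ with $k$. The exponent in Corollary \ref{cor} can thus be arbitrarily close to $1/2$.

\section{Discussion}\label{sec:disc}
The bias can be removed using Theorem 2 of Holden et al.\ (2009). At each step, record the point that is \emph{discarded}: the proposal if it is rejected, and the previous state otherwise. Their theorem says that if $Q_n$ is a function of the discarded points alone and $Q_n\ge\delta\pi$, then $\|\Law(X_n)-\pi\|\le(1-\delta)^n$. One may therefore apply the threshold test to the discarded point, centre the component there, compute covariances from discarded points, and replace $\rho_n$ by $n$. The error is then at most $(1-\omega/\sup w)^n$, for every window. Our results show that this small change to AIMM can separate polynomial from exponential convergence time.

Widening the components is not a useful alternative for a uniform prior. By Lemma \ref{lem:mass}, a Gaussian whose peak is at most $e^{ud}$ times the prior density, with $u<1/2$, almost never proposes a point of $\Xset$.

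Our results are asymptotic in $d$, and they make no quantitative claim about the experiments of Maire et al. They do not cover geometrically damped mixture weights, or AIMM with a defensive weight that tends to zero. The endpoint $h=1/2$, which includes the Euclidean ball, also remains open.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Atchad\'e, Y. and Y. Wang (2015). On the convergence rates of some adaptive Markov chain Monte Carlo algorithms. \emph{Journal of Applied Probability} 52, 811--825.

Brown, A. and J. S. Rosenthal (2024). Upper and lower bounds on the subgeometric convergence of adaptive Markov chain Monte Carlo. arXiv:2411.17084.

Corcoran, J. N. and R. L. Tweedie (2002). Perfect sampling from independent Metropolis--Hastings chains. \emph{Journal of Statistical Planning and Inference} 104, 297--314.

Devroye, L., L. Gy\"orfi and G. Lugosi (1996). \emph{A Probabilistic Theory of Pattern Recognition}. Springer.

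Gallager, R. G. (1965). A simple derivation of the coding theorem and some applications. \emph{IEEE Transactions on Information Theory} 11, 3--18.

Gelfand, A. E. and S. K. Sahu (1994). On Markov chain Monte Carlo acceleration. \emph{Journal of Computational and Graphical Statistics} 3, 261--276.

Gu\'edon, O. and E. Milman (2011). Interpolating thin-shell and sharp large-deviation estimates for isotropic log-concave measures. \emph{Geometric and Functional Analysis} 21, 1043--1068.

Haario, H., E. Saksman and J. Tamminen (1999). Adaptive proposal distribution for random walk Metropolis algorithm. \emph{Computational Statistics} 14, 375--396.

Haario, H., E. Saksman and J. Tamminen (2001). An adaptive Metropolis algorithm. \emph{Bernoulli} 7, 223--242.

Holden, L., R. Hauge and M. Holden (2009). Adaptive independent Metropolis--Hastings. \emph{Annals of Applied Probability} 19, 395--413.

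Kannan, R., L. Lov\'asz and M. Simonovits (1995). Isoperimetric problems for convex bodies and a localization lemma. \emph{Discrete and Computational Geometry} 13, 541--559.

{\L}atuszy\'nski, K. and J. S. Rosenthal (2014). The containment condition and AdapFail algorithms. \emph{Journal of Applied Probability} 51, 1189--1195.

Liu, J. S. (1996). Metropolized independent sampling with comparisons to rejection sampling and importance sampling. \emph{Statistics and Computing} 6, 113--119.

Lov\'asz, L. and S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures and Algorithms} 30, 307--358.

Maire, F., N. Friel, A. Mira and A. E. Raftery (2016). Adaptive Incremental Mixture Markov chain Monte Carlo. arXiv:1604.08016.

Mengersen, K. L. and R. L. Tweedie (1996). Rates of convergence of the Hastings and Metropolis algorithms. \emph{Annals of Statistics} 24, 101--121.

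Roberts, G. O. and J. S. Rosenthal (2007). Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. \emph{Journal of Applied Probability} 44, 458--475.

Schmidler, S. C. and D. B. Woodard (2011). Lower bounds on the convergence rates of adaptive MCMC methods. Technical report, Duke University.
\par\endgroup

\begin{appendices}
\section{Preliminary results}\label{appA}
Throughout the appendices \textbf{C}1 holds and $d$ is large. We use the following notation.
\begin{itemize}
\item $A\lesssim B$ means $A\le d^CB$, where $C$ depends only on $b$.
\item $T=\lceil2L^3d^3\rceil$. For a given $n\ge n_*$, we put $s=n-2T$ and $m=n\wedge M$.
\item On $\Xset$, $v_k=1/W_k$ and $r_k=(1-\omega_k)G_k/(\omega_kQ_0)$. Thus $W_k=w/\{\omega_k(1+r_k)\}$.
\item $\theta_k=\int G_k\wedge Q_0$. Before the first increment, $G_k$, $r_k$ and $\theta_k$ are zero.
\item The \emph{height} of a component $\phi$ with mean $\mu$ is $H(\phi)=\phi(\mu)/Q_0(\mu)$.
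\end{itemize}
We construct the process from independent variables $Y_{k+1}\sim Q_0$ and $U_k,V_k$ uniform on $(0,1)$. If $V_k\le\omega_k$, then $\tX_{k+1}=Y_{k+1}$. Otherwise $\tX_{k+1}$ is drawn from $G_k$, and we call it a \emph{Gaussian proposal}. The proposal is accepted if $U_k\le W_k(\tX_{k+1})/W_k(X_k)$. The $\sigma$-algebra $\Fcal_k$ contains everything generated before step $k$, including $X_k$ and $Q_k$.

For bounded $g$,
\begin{equation}\label{eq:kernel}
K_kg(x)-g(x)=\int_\Xset\pi(y)\{v_k(x)\wedge v_k(y)\}\{g(y)-g(x)\}\,\rmd y .
\end{equation}
Since $v_k\ge L^{-2}$, we have $K_k(x,\cdot)\ge L^{-2}\pi$, and every step is an acceptance with conditional probability at least $L^{-2}$. Note that $(1-L^{-2})^T\le e^{-d^3}$.

Once a component exists, both $\omega_k$ and $1-\omega_k$ are at least $1/L$. Let $0<\eta\le1$. On $\{r_k>\eta\}$ we then have $Q_0\le(L/\eta)(G_k\wedge Q_0)$, and on $\{r_k<1/\eta\}$ we have $G_k\le(L/\eta)(G_k\wedge Q_0)$. Hence
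\begin{equation}\label{eq:markov}
Q_0(r_k>\eta)\le L\theta_k/\eta,\qquad G_k\{x\in\Xset:r_k(x)<1/\eta\}\le L\theta_k/\eta .
\end{equation}

\subsection{Growth of the mixture}
\begin{lemma}\label{lem:growth}
Let $n\ge n_*$. The probability that $M_s<n/(8L^2)$ while $\theta_k\le1/(2L^2)$ for all $k<s$ is at most $e^{-d^3}$. If $M_s\ge n/(8L^2)$, then $\omega_k=\omega$ and $m/(8L^2)\le m_k\le m$ for $s\le k\le n$.
\end{lemma}
\begin{proof}
If $\theta_k\le1/(2L^2)$, then $Q_0(w>2\Wst,\,r_k\le1)\ge1/(2L)$ by \eqref{eq:markov}, and $W_k>\Wst$ on this set. So for $k>N_0$, the event that step $k$ creates a component or that $\theta_k>1/(2L^2)$ has conditional probability at least $1/(2L^2)$. There are at least $n/2$ steps with $N_0<k<s$. The Azuma--Hoeffding inequality bounds the probability in the statement by $\exp\{-n/(16L^4)\}\le e^{-d^3}$.

The bounds on $m_k$ are immediate. If $m_k=M$, then $\omega_k=\omega$ by definition. Otherwise $M>m_k\ge n/(8L^2)\ge L/\kappa$, and $\omega\ge1/L$ forces $\omega_k=\lambda=\omega$.
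\end{proof}

\subsection{Control of the covariance matrices}
\begin{lemma}\label{lem:mass}
Let $Q_0$ be uniform on $\Xset$. If $H(\phi)\le e^{(1/2-t)d}$ with $0<t<1/2$, then $\phi(\Xset)\le2e^{-t^2d/4}$.
\end{lemma}
\begin{proof}
For $Y\sim\phi$ we have $\phi(Y)=\phi(\mu)e^{-\chi_d^2/2}$, where $\chi_d^2$ is a chi-squared variable. It satisfies $\proba\{\chi_d^2\le(1-t)d\}\le e^{-t^2d/4}$. Outside this event, $\phi(Y)\le e^{-td/2}/|\Xset|$. The part of $\Xset$ where $\phi$ is that small has $\phi$-mass at most $e^{-td/2}$.
\end{proof}

A random vector is isotropic if it has mean zero and identity covariance. We use three known facts.
\begin{itemize}
\item There are universal $C_0,c_0>0$ such that every isotropic log-concave $Y$ in $\rset^k$ satisfies, for all $t\ge0$ (Gu\'edon and Milman, 2011),
\begin{equation}\label{eq:shell}
\proba\big\{\big||Y|-\sqrt k\big|\ge t\sqrt k\big\}\le C_0\exp\{-c_0\sqrt k\,(t^3\wedge t)\}.
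\end{equation}
\item An isotropic log-concave density on $\rset$ is at most $1$ (Lov\'asz and Vempala, 2007).
\item If the uniform law on a convex body in $\rset^d$ is isotropic, the body lies in $\{|x|\le d+1\}$ (Kannan et al., 1995).
\end{itemize}
Orthogonal projections of an isotropic log-concave vector are again isotropic and log-concave.

\begin{lemma}\label{lem:ell}
Fix $\eps\in(0,1)$ and let $Y$ be isotropic and log-concave in $\rset^d$. For large $d$, each of the following sets contains $Y$ with probability at most $\exp(-d^{1/5})$: the set $\{|x|^2\ge(1+\eps/2)d\}$, and every ellipsoid
$$\{x:(x-z)^\top P(x-z)\le d+1\},\qquad P\succ0,\quad\det P\ge e^{\eps d}.$$
\end{lemma}
\begin{proof}
The first set is covered by \eqref{eq:shell}. Let $a_1\ge\dots\ge a_d$ be the eigenvalues of $P$, and put $a_{d+1}=0$. If $a_1>\exp(d^{1/4})$, the ellipsoid lies in a slab of width $2\sqrt{(d+1)/a_1}$, and the bound on one-dimensional densities suffices. Assume therefore that $a_1\le\exp(d^{1/4})$.

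Let $\Pi_k$ be the projection on the first $k$ eigenvectors. Let $u_k$ be a unit vector in its range of which $\Pi_kz$ is a multiple. Then
$$|\Pi_k(Y-z)|^2\ge|\Pi_kY|^2-\langle Y,u_k\rangle^2 .$$
Put $j=\lceil\sqrt d\rceil$, and apply \eqref{eq:shell} in dimensions $k$ and $1$. The right side is at least $e^{-\eps/4}k$ for all $k\ge j$, except with probability $2C_0d\exp(-c_\eps d^{1/4})$ for some $c_\eps>0$. When this holds,
$$
(Y-z)^\top P(Y-z)=\sum_{k=1}^d(a_k-a_{k+1})|\Pi_k(Y-z)|^2\ge e^{-\eps/4}\sum_{k>j}a_k .
$$
Now $\prod_{k>j}a_k\ge\exp(\eps d-jd^{1/4})\ge e^{\eps d/2}$. By the inequality of arithmetic and geometric means, the last display is at least $e^{\eps/4}(d-j)>d+1$.
\end{proof}

Under \textbf{C}2, put $a=(1/2-h)^2/20$ and fix $0<\eps<(a\wedge h)/4$. Call a component \emph{regular} if
$$e^{(h-\eps)d}\le H(\phi)\le e^{(h+\eps)d}.$$
Lemma \ref{lem:mass} with $t=(1/2-h)/2$ shows that
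\begin{equation}\label{eq:out}
\phi(\Xset)\le e^{-ad}\qquad\text{for every regular }\phi .
\end{equation}

\begin{lemma}\label{lem:reg}
Under \textbf{C}1--\textbf{C}3, with probability at least $1-e^{-d^3}$, every component ever created is regular.
\end{lemma}
\begin{proof}
Let $\delta=1/(Td^3)$. Divide the steps into consecutive blocks of length $T$, and call a block \emph{idle} if it contains no acceptance. For $N\ge N_0$ put $J=\lfloor N/T\rfloor$, and consider these statements.
\begin{itemize}
\item[(a)] $\#\{i\le N:Y_i\in E\}\le N\{Q_0(E)+\delta\}$ for every set $E=\{p\ge0\}$ with $p$ a polynomial of degree at most two.
\item[(b)] There are at most $2\delta N$ steps $k<N$ at which all components created so far are regular and a Gaussian proposal falls in $\Xset$.
\item[(c)] At most $2\delta J$ of the first $J$ blocks are idle.
\end{itemize}
The sets in (a) have Vapnik--Chervonenkis dimension at most $(d+1)^2$. So (a) fails with probability at most $8(N+1)^{(d+1)^2}e^{-N\delta^2/32}$ (Devroye et al., 1996, Chapters 12 and 13). The events counted in (b) and (c) have conditional probabilities at most $e^{-ad}$ and $e^{-d^3}$, both below $\delta$. By the Azuma--Hoeffding inequality, (b) and (c) fail with probabilities at most $e^{-2N\delta^2}$ and $e^{-2J\delta^2}$. Since $T\le3d^{3b+3}$, these three bounds, summed over $N\ge d^{9b+20}$, total less than $e^{-d^3}$.

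Assume (a)--(c) for all $N\ge N_0$. We argue by induction. Suppose that step $N$ creates a component and that all earlier ones are regular. We measure distances and covariances in coordinates in which $Q_0$ is isotropic. By (c), the radius in \eqref{eq:neigh} is at least $J/(2L^2)\ge2(d+1)$. So the new covariance $S$ is that of all of $X_1,\ldots,X_N$.

By (c) again, for all but $T+2\delta N$ indices $i\le N$, the state $X_i$ equals $\tX_k$ for some $k\in(i-2T,i]$. Let $E$ be a set as in (a), with $Q_0(E)\le\delta$. By (a), (b) and the induction hypothesis, at most $4\delta N$ of the first $N$ proposals lie in $E\cap\Xset$. Hence
\begin{equation}\label{eq:occ}
\#\{i\le N:X_i\in E\}\le8T\delta N+T+2\delta N\le10N/d^3 .
\end{equation}
This applies to every set in Lemma \ref{lem:ell}. The first of these sets gives
$$\operatorname{tr}S\le(1+\eps/2)d+10(d+1)^2/d^3\le(1+\eps)d,$$
so $\det S\le e^{\eps d}$.

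Suppose that $\det S<e^{-\eps d}$. Choose $t>0$ such that $P=(S+tI)^{-1}$ has determinant $e^{\eps d}$, and let $z$ be the sample mean. The average of $(X_i-z)^\top P(X_i-z)$ is $\operatorname{tr}(PS)\le d$. So at least $N/(d+1)$ of the states lie in the corresponding ellipsoid, which contradicts \eqref{eq:occ}. Thus $|\log\det S|\le\eps d$. The new component has height $H(\det S)^{-1/2}$, and is regular.
\end{proof}

\section{Proof of Proposition \ref{prop1}}\label{appB}
Fix $\eps$ as in Lemma \ref{lem:reg}, and put $q=1\wedge(e^{hd}/m)$. Note that $q\ge1/m$. Since $\eps$ can be taken arbitrarily small and $H=e^{hd+o(d)}$, it suffices to prove
\begin{equation}\label{eq:goal}
\|\Law(X_n)-\pi\|\lesssim e^{\eps d}q+e^{-d^3},\qquad
e^{-\eps d}q\lesssim\|\Law(X_n)-\pi\|+e^{-d^3}.
\end{equation}

\subsection{Comparison with the frozen kernel}
As in Roberts and Rosenthal (2007), we compare the process with the chain whose kernel is frozen at time $s$. For $f:\Xset\to[0,1]$, telescoping $\esp[K_s^{n-k}f(X_k)]$ over $k$ gives
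\begin{equation}\label{eq:tele}
\esp f(X_n)=\esp[K_s^{2T}f(X_s)]+\sum_{k=s}^{n-1}\esp\big[(K_k-K_s)g_k(X_k)\big],\qquad g_k=K_s^{n-1-k}f .
\end{equation}
For $k\ge s$, let $\Omega_k\in\Fcal_k$ be the event that $M_s\ge n/(8L^2)$ and that all components created by time $k$ are regular. These events decrease with $k$. By Lemmas \ref{lem:growth} and \ref{lem:reg} and \eqref{eq:out}, $\proba(\Omega_k)\ge1-2e^{-d^3}$.

The first term of \eqref{eq:tele} is within $e^{-d^3}$ of $\pi(f)$. For $k<n-T$, the oscillation of $g_k$ is at most $e^{-d^3}$. Therefore
\begin{equation}\label{eq:main}
\Big|\esp f(X_n)-\pi(f)-\sum_{k=n-T}^{n-1}\esp\big[(K_k-K_s)g_k(X_k);\Omega_k\big]\Big|\lesssim e^{-d^3}.
\end{equation}

Since $Q_0$ is uniform, the mixture weights are proportional to $\beta_\ell=w(\mu_\ell)^\gamma\in[1/L,L]$. Let $\bar\beta_k$ be their sum over the components retained at time $k$. On $\Omega_k$, with $s\le k\le n$, we have $m/(8L^3)\le\bar\beta_k\le Lm$ and $|\bar\beta_k-\bar\beta_s|\le2TL$. Moreover
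\begin{equation}\label{eq:D}
D_k:=Q_k-Q_s=\frac{1-\omega}{\bar\beta_k}\Big\{\sum_{\text{new}}\beta_\ell\phi_\ell-\sum_{\text{dropped}}\beta_\ell\phi_\ell+(\bar\beta_s-\bar\beta_k)G_s\Big\}.
\end{equation}
Here the new components are those retained at time $k$ but not at time $s$, and the dropped ones are those retained at time $s$ but not at time $k$. Each sum has at most $2T$ terms. The dropped components belong to the set $\mathcal O$ of the $2T\wedge m_s$ oldest components of $G_s$. So the last two terms of \eqref{eq:D} together contribute at least $-\Psi$, where
$$\Psi=\frac{8L^4}m\Big(2TG_s+\sum_{\ell\in\mathcal O}\phi_\ell\Big)$$
is $\Fcal_s$-measurable. In particular $D_k\ge-\Psi$. Regularity and \eqref{eq:out} give, on $\Omega_k$,
\begin{equation}\label{eq:Dbound}
\sup_\Xset\frac{|D_k|+\Psi}\pi\lesssim\frac{e^{(h+\eps)d}}m,\qquad
\int_\Xset(|D_k|+\Psi)\lesssim\frac{e^{-ad}}m .
\end{equation}
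Since $v_k-v_s=D_k/\pi$, \eqref{eq:kernel} shows that $|(K_k-K_s)g_k|\le1\wedge\sup_\Xset(|D_k|/\pi)\lesssim e^{\eps d}q$ on $\Omega_k$. With \eqref{eq:main}, this proves the first half of \eqref{eq:goal}.

\subsection{The sign of the bias}
Take $f=w/L$, and let $n-T\le k<n$. We first show that no term of the sum in \eqref{eq:main} is appreciably positive. Define
$$\psi_k(x,y)=\big\{v_k(x)\wedge v_s(y)-v_s(x)\wedge v_s(y)\big\}_+ .$$
Replacing $v_k(y)$ by $v_s(y)$ in \eqref{eq:kernel} changes the minimum by at most $|D_k(y)|/\pi(y)$. The negative part of the expression in braces is at most $\{\Psi(x)/\pi(x)\}\wedge v_s(y)$, and $\int_\Xset\pi v_s\le1$. Hence, on $\Omega_k$,
\begin{equation}\label{eq:split}
(K_k-K_s)g_k(x)\le\int_\Xset\pi(y)\psi_k(x,y)\{g_k(y)-g_k(x)\}\,\rmd y+\int_\Xset|D_k|+u(x),
\end{equation}
where $u=1\wedge(\Psi/\pi)$.

\emph{The last two terms.} By \eqref{eq:Dbound}, $\int_\Xset|D_k|\lesssim e^{-ad}q$. The function $u$ is $\Fcal_s$-measurable, and on $\Omega_s$ it satisfies $\sup u\lesssim e^{\eps d}q$ and $Q_0(u)\lesssim e^{-ad}q$. The state $X_k$ is one of $Y_{s+1},\ldots,Y_k$, unless no acceptance has occurred since time $s$ or a Gaussian proposal has fallen in $\Xset$ since then. Within $\Omega_k$, these exceptions have probability at most $e^{-d^3}+2Te^{-ad}$. The variables $Y_{s+1},\ldots,Y_k$ are independent of $\Fcal_s$, so
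\begin{equation}\label{eq:err1}
\esp\Big[\int_\Xset|D_k|+u(X_k);\Omega_k\Big]\lesssim e^{(\eps-a)d}q .
\end{equation}

\emph{The integral term.} On $\Omega_s$ write $f=f_1+f_2$, with $f_1=f/(1+r_s)=\omega W_s/L$. Then $0\le f_2\le1\wedge r_s$, so $\pi(f_2)\le L^2G_s(\Xset)\le L^2e^{-ad}$.

An independence sampler is monotone in its weight function (Corcoran and Tweedie, 2002). To see this, run two $K_s$-chains with the same proposals and uniform variables. If the chain of larger weight accepts, so does the other. If only the chain of smaller weight accepts, the proposal has smaller weight than the state of the other chain. Thus $W_s(y)\le W_s(x)$ implies $K_s^jf_1(y)\le K_s^jf_1(x)$ for all $j$.

Now $\psi_k(x,y)>0$ forces $v_s(y)>v_s(x)$, and hence
$$g_k(y)-g_k(x)\le K_s^{n-1-k}f_2(y).$$
The function on the right takes values in $[0,1]$ and has mean $\pi(f_2)$ under $\pi$. Also $\psi_k(x,y)\le|D_k(x)|/\pi(x)$ and $\psi_k(x,y)\le v_s(y)\le L+G_s(y)/\pi(y)$. Using the first bound if $q<1$ and the second if $q=1$, we get $\pi(y)\psi_k(x,y)\lesssim e^{\eps d}q\,\{\pi(y)+G_s(y)\}$. Therefore, on $\Omega_k$ and for every $x$,
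\begin{equation}\label{eq:err2}
\int_\Xset\pi(y)\psi_k(x,y)\{g_k(y)-g_k(x)\}_+\,\rmd y\lesssim e^{(\eps-a)d}q .
\end{equation}

Combine \eqref{eq:main} with \eqref{eq:split}--\eqref{eq:err2}. We keep the negative part of the integrand only for $k=n-1$, where $g_k=f$. This gives
\begin{equation}\label{eq:I}
I\lesssim\|\Law(X_n)-\pi\|+e^{(\eps-a)d}q+e^{-d^3},
\end{equation}
where
$$I=\esp\Big[\int_\Xset\pi(y)\psi_{n-1}(X_{n-1},y)\{f(X_{n-1})-f(y)\}_+\,\rmd y;\ \Omega_{n-1}\Big].$$

\subsection{The effect of the last increment}
Write $Y=Y_{n-1}$. Let $F$ be the event that $V_{n-2}\le\omega$, $U_{n-2}\le1/(2L^2)$ and
$$w(Y)>2\Wst,\qquad r_s(Y)\vee r_{n-2}(Y)\le1/10,\qquad\Psi(Y)\le Q_0(Y)/m .$$
On $\Omega_{n-2}$, the last two conditions fail with conditional probability $\lesssim e^{-ad}$, by \eqref{eq:markov}, \eqref{eq:Dbound} and Markov's inequality. So \textbf{C}1 gives $\proba(F\cap\Omega_{n-1})\ge1/(8L^4)$.

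On $F\cap\Omega_{n-1}$, step $n-2$ accepts $Y$ and creates a regular component centred at $Y$. By \eqref{eq:D},
$$
v_{n-1}(Y)-v_s(Y)\ge\frac1{w(Y)}\Big(\frac{e^{(h-\eps)d}}{L^3m}-\frac1m\Big)\gtrsim e^{-\eps d}q .
$$
The set $\{w\le3/2\}$ has prior probability at least $1/3$, and so posterior probability at least $1/(3L)$. For $y$ in this set, $f(Y)-f(y)\ge1/(2L)$ and
$$v_s(y)-v_s(Y)\ge\frac{2\omega}3-\frac{1.1\,\omega}2\ge\frac1{10L}.$$
Hence
$$\psi_{n-1}(Y,y)=\{v_{n-1}(Y)-v_s(Y)\}\wedge\{v_s(y)-v_s(Y)\}\gtrsim e^{-\eps d}q,$$
and $I\gtrsim e^{-\eps d}q$. Since $2\eps<a$, the middle term in \eqref{eq:I} is negligible in comparison. This proves the second half of \eqref{eq:goal}.\qed

\section{Proof of Proposition \ref{prop2}}\label{appC}
\subsection{The limiting chain}
Define a Markov chain $Z$ on $\Xset$ as follows. It moves to $Z_{k+1}=Y_{k+1}$ if $V_k\le\omega$ and either $w(Z_k)>c$ or $U_k\le w(Y_{k+1})/w(Z_k)$. Otherwise it stays where it is. This is a lazy independence sampler that skips the Metropolis test on $\{w>c\}$.

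\begin{lemma}\label{lem:nu}
The measure $\nu$ of \eqref{eq:nu} is a probability measure, and it is invariant for $Z$.
\end{lemma}
\begin{proof}
Let $\alpha=Q_0(w>c)$, and note that $\Lambda'(t)=Q_0(w>t)$ almost everywhere. For almost every $t\in(0,c)$, Fubini's theorem gives
\begin{align*}
\int_{\{t<w\le c\}}\xi(w)\,\rmd Q_0
&=\frac{\Lambda'(t)-\alpha}{\Lambda(c)}+\alpha\int_t^c\frac{\Lambda'(t)-\Lambda'(u)}{\Lambda(u)^2}\,\rmd u\\
&=\Lambda'(t)\xi(t)-\frac\alpha{\Lambda(t)}=(\xi\Lambda)'(t).
\end{align*}
Since $\Lambda(t)=t$ for $t\le1/L$, we have $\xi(t)\Lambda(t)\to\alpha$ as $t\downarrow0$. Integrating,
\begin{equation}\label{eq:bal}
\xi(t)\Lambda(t)=\alpha+\int_{\{w\le c\}}\xi(w)(w\wedge t)\,\rmd Q_0,\qquad0<t\le c .
\end{equation}
At $t=c$ this says that $\nu(\Xset)=1$.

Now compare the flows out of and into a point $y$ under $\nu$, as densities with respect to $\omega Q_0$. If $w(y)=t\le c$, they are the left and right sides of \eqref{eq:bal}. If $w(y)>c$, every proposal made from $y$ is accepted, and $y$ is accepted from every state. Both flows then equal one.
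\end{proof}

\subsection{Coupling}
The next lemma allows any $Q_0$ and any covariance rule.

\begin{lemma}\label{lem:couple}
Assume \textbf{C}1 and \textbf{C}4. Let $n\ge n_*$ and $\eta=e^{-\zeta_0d}$, with $\zeta_0>0$ fixed. Suppose that, with probability at least $1-\eta$:
\begin{itemize}
\item[(i)] $\theta_k\le\eta^2$ for all $k\le n$;
\item[(ii)] $r_{k+1}(\tX_{k+1})\ge1/\eta$ whenever a step $k\in[s,n)$ creates a component.
\end{itemize}
Then there is $Z_n\sim\nu$ with $\proba\{X_n\ne Z_n,\ w(Z_n)\le c\}\lesssim\eta$. If (i) holds with $G_k(\Xset)$ in place of $\theta_k$, then $\proba(X_n\ne Z_n)\lesssim\eta$.
\end{lemma}
\begin{proof}
Start $Z$ at time $s$ from an independent draw from $\nu$, and put $R_k=w(Y_{k+1})/w(Z_k)$. Outside an event of probability $\lesssim\eta$, (i) and (ii) hold, and so do the following statements for all $k\in[s,n)$.
\begin{itemize}
\item[(a)] $\omega_k=\omega$, by Lemma \ref{lem:growth}.
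\item[(b)] $r_k(Y_{k+1})\le\eta$ and $w(Y_{k+1})\notin(c,c(1+\eta)]$, by \eqref{eq:markov} and \textbf{C}4.
\item[(c)] A Gaussian proposal at step $k$ lies outside $\Xset$ or has $r_k\ge1/\eta$, by \eqref{eq:markov}.
\item[(d)] $U_k>2L^2\eta$ and $U_k\notin[R_k/(1+\eta),R_k(1+\eta)]$, since $U_k$ is independent of $R_k\le L^2$.
\end{itemize}
By the choice of $T$, we may also assume that some step $k_0\in[s,n)$ has $V_{k_0}\le\omega$ and $U_{k_0}\le1/(2L^2)$.

Say that the chains are \emph{matched} at time $k$ in either of two cases:
$$
\text{(I)}\ \ w(Z_k)\le c,\ X_k=Z_k,\ r_k(X_k)\le\eta;\qquad
\text{(II)}\ \ w(Z_k)>c,\ r_k(X_k)\ge1/\eta .
$$
By (a) and (b), the proposal $Y_{k+1}$ creates a component exactly when $w(Y_{k+1})>c$. So if both chains accept $Y_{k+1}$, they are matched at time $k+1$. This follows from (ii) if a component is created, and from $Q_{k+1}=Q_k$ otherwise. The acceptance ratio of $X$ for a proposal $y\in\Xset$ is
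$$\frac{w(y)}{w(X_k)}\cdot\frac{1+r_k(X_k)}{1+r_k(y)} .$$
For $y=Y_{k+1}$ it is at least $1/(2L^2)$, so both chains accept at step $k_0$. It remains to check that matched chains stay matched.

Suppose first that $V_k>\omega$. Then $Z$ does not move. By (c) the proposal has weight at most $L^2\eta<\Wst$, so $Q_{k+1}=Q_k$. In case (I) the acceptance ratio is at most $2L^2\eta$, and $X$ does not move, by (d). In case (II), $X$ stays or moves to another point with $r_k\ge1/\eta$.

Suppose now that $V_k\le\omega$. In case (II) the ratio is at least $1/(2L^2\eta)\ge1$, so both chains accept. In case (I) it is within a factor $1+\eta$ of $R_k$, so both make the same decision, by (d). If both reject, then $w(Y_{k+1})<w(Z_k)\le c$, and $Q_{k+1}=Q_k$.

Thus the chains are matched at time $n$, which gives the first claim. Under the stronger hypothesis we may also assume that no Gaussian proposal falls in $\Xset$ during $[s,n)$. Then $X_k=Z_k$ for all $k_0<k\le n$.
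\end{proof}

If $Q_0$ is uniform, a component $\phi$ created at a step $k<n$ has mixture weight at least $1/(L^2m)$. Hence
\begin{equation}\label{eq:peak}
r_{k+1}(\tX_{k+1})\ge H(\phi)/(L^3m).
\end{equation}
To prove Proposition \ref{prop2}, let $\eps$ be as in its statement, and apply Lemma \ref{lem:reg} with a parameter no larger than $\eps/2$. With probability at least $1-e^{-d^3}$, we have $G_k(\Xset)\le e^{-ad}$ for all $k$, and the right side of \eqref{eq:peak} is always at least $e^{\eps d/2}/L^3$. So the second part of Lemma \ref{lem:couple} applies with $\zeta_0=\min(a/2,\eps/3)$. The proposition follows with $\zeta=\zeta_0/2$.\qed

\section{Proof of Proposition \ref{prop3}}\label{appD}
It suffices to check (i) and (ii) of Lemma \ref{lem:couple} for some $\zeta_0>0$. Indeed, that lemma then gives
$$\proba\{w(X_n)>c\}\le\nu(w>c)+e^{-\zeta_0d/2}=Q_0(w>c)+e^{-\zeta_0d/2}.$$

\subsection{Uniform prior}
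Every component has height at least $\sigma^{-d}(6/\pic)^{d/2}$. So the right side of \eqref{eq:peak} is at least $e^{\eps d}/L^3$, which gives (ii).

For (i) we use a fractional power bound, as in Gallager (1965). Fix $A>0$ with $m\le e^{Ad}$. Let $\varphi$ be a Gaussian density on $\rset$ with any mean and with standard deviation $\varsigma$. Let $\Phi$ be the standard normal distribution function. For $0<t\le1/2$,
$$
\int_{-1/2}^{1/2}\varphi^{1-t}\le\min\Big\{(7\varsigma)^t,\ \big(2\Phi(1/(2\varsigma))-1\big)^{1/2}\Big\}.
$$
The first bound holds because $\int_\rset\varphi^{1-t}=(2\pic\varsigma^2)^{t/2}(1-t)^{-1/2}$ and $(1-t)^{-1/2}\le e^t$. The second follows from Jensen's inequality.

Put $\varsigma_0=e^{-A-1}/7$, and choose $t$ so small that the second bound at $\varsigma_0$ is at most $e^{-(A+1)t}$. The minimum is then at most $e^{-(A+1)t}$ for every $\varsigma$. A Gaussian density $\phi$ on $\rset^d$ is a product of one-dimensional conditional Gaussian densities. Integrating from the last coordinate to the first gives $\int_\Xset\phi^{1-t}\le e^{-(A+1)td}$. Hence, for $k\le n$,
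$$
\theta_k\le\int_\Xset G_k^{1-t}\le\sum_\ell p_{k,\ell}^{1-t}\int_\Xset\phi_\ell^{1-t}\le m^te^{-(A+1)td}\le e^{-td}.
$$
So Lemma \ref{lem:couple} applies with $\zeta_0=\min(t,\eps)/2$.

\subsection{Gaussian prior}
Given $\Fcal_k$, the mean of a component created at step $k$ has sub-probability density at most $Q_k\mathbf 1\{W_k>\Wst\}\le\pi\le LQ_0$. Also $Q_0(|x|^2\le d/2)\le e^{-d/16}$. So, except with probability $nLe^{-d/16}\le Le^{-d/80}$, every mean created by time $n$ satisfies $|\mu_\ell|^2\ge d/2$. We work on this event.

Let $E_\ell=\{x:\langle x,\mu_\ell\rangle>|\mu_\ell|^2/2\}$. Since $\Sigma_\ell\preceq I_d$, both $Q_0(E_\ell)$ and $\phi_\ell(E_\ell^c)$ are at most $e^{-|\mu_\ell|^2/8}\le e^{-d/16}$. Splitting the integral along $\bigcup_\ell E_\ell$ gives
$$\theta_k\le(n+1)e^{-d/16}\le2e^{-d/80},\qquad k\le n.$$

Now let step $k<n$ create $\phi$, with mean $\mu$. As $\gamma\le1$, its mixture weight is at least
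$$\frac{\pi(\mu)}{n\max_\ell\pi(\mu_\ell)}\ge\frac{Q_0(\mu)\,(2\pic)^{d/2}e^{d/4}}{nL^2}.$$
Since $\phi(\mu)\ge(2\pic)^{-d/2}$, we obtain $r_{k+1}(\mu)\ge e^{d/4}/(nL^3)$. So Lemma \ref{lem:couple} applies with $\zeta_0=1/200$.\qed
\end{appendices}
\end{document}
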